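\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}

\title{nlTGCR: a short proof of global convergence based on convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the global convergence theorem of He, Tang,
Zhao, Saad, and Xi for the nonlinear truncated generalized conjugate residual
method, with the same hypotheses and the same constant. The proof compares one
convex function with its chord at one point. The simplification is modest,
since the underlying estimate is still the classical one for damped inexact
Newton methods. An example shows that the argument extracts the best possible
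bound from its four assumptions. An appendix improves that bound by using the
orthogonality of the least-squares residual.
\end{abstract}

\noindent\textbf{Key words.} Nonlinear acceleration, truncated GCR, inexact
Newton methods, line search

\smallskip
\noindent\textbf{AMS subject classifications.} 65H10, 65F10, 90C53

\section{Introduction}\label{sec:intro}

Consider the problem
\begin{equation}\label{eq:prob}
  \text{find } x\in\RR^n \text{ with } f(x)=0,
\end{equation}
for a $C^1$ map $f:\RR^n\to\RR^n$ with Jacobian $J$. The nonlinear truncated
generalized conjugate residual method (nlTGCR) of He, Tang, Zhao, Saad, and
Xi~\cite{HTZSX} treats \eqref{eq:prob} with a small linear model assembled from
Jacobian-vector products at recent iterates. Its main convergence result,
\cite[Theorem~4.5]{HTZSX}, states that a step with exact line search multiplies
the residual norm by at most $1-c^2/(4K)$. Here $c$ measures the quality of the
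linear model and $K$ bounds the nonlinearity.

Estimates of this kind have a long history. Dembo, Eisenstat, and
Steihaug~\cite{DES} analyzed Newton steps controlled by a relative linear
residual. Bank and Rose~\cite{BR} obtained global convergence by damping
approximate Newton steps, and Eisenstat and Walker~\cite{EW} based their
backtracking methods on the fact that a fraction of an inexact Newton step is
again such a step. A related estimate for damped Newton steps in arbitrary
norms is given by Polyak and Tremba~\cite{PT}. The inexact Newton viewpoint was
applied to nlTGCR already in the precursor~\cite{HZTHSX} of~\cite{HTZSX}. More
recently, Werner, Wan, and Mi\k{e}dlar~\cite{WWM} proved convergence results
for a wider family of methods without exact line searches. Their hypotheses
differ from those considered here, and no comparison with their proofs is
claimed.

The proof in~\cite{HTZSX} rearranges the trial residual into four vectors,
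bounds them for a general step length, minimizes the resulting quadratic, and
verifies that its minimizer is admissible. The proof below needs only the two
endpoint values of a convex function and one trial step. The original proof is
already short and elementary, and the gain should not be overstated. The trial
step is the one found in~\cite{HTZSX}, and the convexity observation is the
fact from~\cite{EW} just mentioned. What we offer is a more economical proof of
the theorem, not a mechanism simpler than the classical one.

\section{Background: the nlTGCR step}\label{sec:back}

\paragraph{Notation.}
We write $f_j=f(x_j)$ and $r_j=-f_j$, and $\|\cdot\|$ is the Euclidean norm.

\medskip
At step $j$, nlTGCR($m$) holds two matrices $P_j$ and $V_j$ of the same size,
with at most $m$ columns. The newest column of $V_j$ is obtained by
orthonormalizing $J(x_j)r_j$ against the previously stored ones. The same
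linear operations, applied to $r_j$ and the stored search directions, give the
newest column of $P_j$. The method then searches along
\begin{equation}\label{eq:dir}
  d_j=P_jy_j,\qquad\text{where}\quad y_j=V_j^Tr_j
\end{equation}
minimizes $\|f_j+V_jy\|$. The error of the model and the Taylor remainder are
defined by
\begin{equation}\label{eq:defs}
  W_j=J(x_j)P_j-V_j,\qquad
  s_j(t)=f(x_j+td_j)-f_j-tJ(x_j)d_j .
\end{equation}

\section{Theoretical results}\label{sec:theory}

\subsection{Convergence analysis}

The hypotheses are those of~\cite[Section~4.4]{HTZSX}. They are imposed at
every step $j$, with constants that do not depend on $j$.

\bigskip\noindent\textbf{Assumption 1:}
The iterate $x_{j+1}$ minimizes $\|f\|$ on the segment
$\{x_j+td_j: 0\le t\le1\}$.

\medskip\noindent\textbf{Assumption 2:}
$\|s_j(t)\|\le Kt^2\|f_j\|$ for $0\le t\le 1$, where $K\ge\frac12$.

\medskip\noindent\textbf{Assumption 3:}
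$\|W_jy_j\|\le\mu\|f_j\|$, where $0\le\mu<1$.

\medskip\noindent\textbf{Assumption 4:}
$\|f_j+V_jy_j\|\le\eta\|f_j\|$, where $0<\eta<1$.

\medskip
\begin{theorem}[He, Tang, Zhao, Saad, and Xi]\label{thm:main}
Suppose that Assumptions 1--4 hold and that $c=1-\eta-\mu>0$. Then
$0<1-c^2/(4K)<1$, and for every $j$,
\begin{equation}\label{eq:main}
  \|f_{j+1}\|\le\Bigl(1-\frac{c^2}{4K}\Bigr)\|f_j\| .
\end{equation}
\end{theorem}

\begin{proof}
The function $\ell(t)=\|f_j+tJ(x_j)d_j\|$ is convex, with $\ell(0)=\|f_j\|$
and, by Assumptions 3 and 4,
$\ell(1)=\|f_j+V_jy_j+W_jy_j\|\le(1-c)\|f_j\|$. Take $t=c/(2K)$, which lies in
$(0,1)$ because $0<c<1\le2K$. Assumption~1, Assumption~2, and convexity give,
in this order,
\begin{equation}\label{eq:chain}
  \|f_{j+1}\|\;\le\;\|f(x_j+td_j)\|
  \;\le\;\ell(t)+\tfrac12ct\,\|f_j\|
  \;\le\;\bigl(1-\tfrac12ct\bigr)\|f_j\| .
\end{equation}
Both claims follow, since $\frac12ct=c^2/(4K)$ lies in $(0,\frac12)$.
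\end{proof}

In words, a step of length $t$ lowers the linearized residual norm by at least
the fraction $ct$, and at $t=c/(2K)$ the remainder takes back at most half of
that amount. The function $\ell$ is convex because it is the norm of an affine
function, so no convexity of $f$ is involved.

\subsection{Sharpness of the argument}

The proof uses neither the Euclidean structure nor the formula for $y_j$. It
applies in any norm, to any $P_j$, $V_j$, and $y_j$ that satisfy the four
assumptions with $d_j=P_jy_j$. For such data it loses nothing, and there is no
choice in the trial step.

\begin{proposition}\label{prop:sharp}
For all $\eta,\mu,K$ as in Theorem~\ref{thm:main}, there are data
$f,x_j,P_j,V_j,y_j$ that satisfy Assumptions 1--4 at step $j$ and for which all
three inequalities in \eqref{eq:chain} are equalities. For these data,
$t=c/(2K)$ is the only step length that achieves the reduction
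\eqref{eq:main}.
\end{proposition}

\begin{proof}
Let $n=1$, $f(x)=1-cx+Kx^2$, $x_j=0$, $P_j=y_j=1$, and $V_j=\eta-1$, and choose
$x_{j+1}$ by exact line search. Then $f_j=d_j=1$, $s_j(t)=Kt^2$, $W_jy_j=\mu$,
and $f_j+V_jy_j=\eta$, so the assumptions hold. For $0\le t\le1$ we have
$\ell(t)=1-ct$ and
\[
  f(x_j+td_j)=1-\frac{c^2}{4K}+K\Bigl(t-\frac{c}{2K}\Bigr)^2>0,
\]
which gives both assertions.
\end{proof}

In this example $y_j$ is not the least-squares solution. Any improvement of
\eqref{eq:main} by a one-step argument must therefore draw on some further
property of the method, as is done in Appendix~\ref{app:orth}.

\section{Concluding remarks}

The convergence theorem for nlTGCR follows from one chord inequality. The
stored directions enter only through the bound
$\|f_j+J(x_j)d_j\|\le(1-c)\|f_j\|$, and the assumptions on the line search and
on smoothness are needed at a single step length. As in~\cite{HTZSX}, the
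result is conditional: whether the iterates satisfy Assumptions 2--4 has to be
decided for the problem at hand.

\appendix
\section{More on the rate: exploiting orthogonality}\label{app:orth}

This appendix is not needed for Theorem~\ref{thm:main}. Since $V_j$ has
orthonormal columns, the choice \eqref{eq:dir} makes $f_j+V_jy_j$ orthogonal to
$V_jy_j$. Brown and Saad~\cite{BS} used the corresponding property of GMRES to
obtain descent directions. Here it relaxes the condition $\eta+\mu<1$ to
$\eta^2+\mu<1$.

\begin{theorem}\label{thm:orth}
Let the nlTGCR iterates satisfy Assumptions 1--4, and set
\[
  \hat c=1-\eta^2-\mu,\qquad \hat K=K+\eta(1-\eta).
\]
If $\hat c>0$, then for every $j$,
\begin{equation}\label{eq:better}
  \|f_{j+1}\|\le\Bigl(1-\frac{\hat c^{\,2}}{4\hat K}\Bigr)\|f_j\| .
\end{equation}
Whenever $c>0$, this factor is strictly smaller than the one in
\eqref{eq:main}.
\end{theorem}

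\begin{proof}
Put $\kappa=\eta(1-\eta)$ and $g=f_j+V_jy_j$. Orthogonality and Assumption~4
give $\langle f_j,g\rangle=\|g\|^2\le\eta^2\|f_j\|^2$. For $0\le t\le1$, let
$h=1-t+\eta t$ and $\delta=\kappa t(1-t)$, so that $0\le\delta\le h\le1$. Then
\begin{align*}
  \|f_j+tV_jy_j\|^2=\|(1-t)f_j+tg\|^2
  &\le\bigl[(1-t)^2+2\eta^2t(1-t)+\eta^2t^2\bigr]\|f_j\|^2\\
  &=(h^2-2\delta)\|f_j\|^2\le(h-\delta)^2\|f_j\|^2 .
\end{align*}
By \eqref{eq:defs} and Assumptions 1--3,
\[
  \|f_{j+1}\|\le(h-\delta+\mu t+Kt^2)\|f_j\|
  =(1-\hat c\,t+\hat Kt^2)\|f_j\| .
\]
The choice $t=\hat c/(2\hat K)\in(0,1)$ yields \eqref{eq:better}. Finally,
$\hat c=c+\kappa$ and $\hat K=K+\kappa$, so for $c>0$,
\[
  \hat c^{\,2}K-c^2\hat K=\kappa\,\bigl[c(2K-c)+\kappa K\bigr]>0 . \qedhere
\]
\end{proof}

For instance, with $\eta=0.8$, $\mu=0.1$, and $K=1$, the guaranteed decrease
per step rises from $0.25\%$ to about $1.46\%$.

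\end{document}
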